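# How much expansiveness can metric subregularity compensate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Picard iterations of an almost averaged mapping converge linearly when the violation $\varepsilon$ of the averaging property is small in relation to the constant $\kappa$ of metric subregularity. We ask how large the violation may be if any method that evaluates the mapping is allowed, and what it costs to exceed that limit. A single number $\rho$ answers both questions. For averaging constant $\alpha$, it equals $\kappa\sqrt{\alpha\varepsilon}$ if the averaging inequality is assumed at fixed points only, and $\kappa\varepsilon/\sqrt{1+\varepsilon/\alpha}$ if it is assumed everywhere. For $\rho<1$ there is linear convergence at a rate independent of the dimension $n$. For $\rho=1$ the cost is polynomial in $n$, and at least linear. For $\rho>1$, reducing the distance to the fixed points by a factor $\delta$ takes $\rho^n\log(1/\delta)$ evaluations, up to polynomial factors in $n$, even with randomization. As applications we find the exact optimal deterministic rate under the pointwise hypothesis, show that $\rho=1$ is also where fixed point sets cease to be necessarily contractible, and determine the base of the exponential cost of approximate fixed points of Lipschitz mappings on Euclidean space.

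**Mathematics Subject Classification:** Primary 49J53, 65K10; Secondary 47H09, 65Y20, 68Q17.

## 1 Introduction

Luke, Thao and Tam [12] reduce the convergence analysis of many nonconvex algorithms to two properties of a fixed point mapping $T$. One is that $T$ is almost averaged, with averaging constant $\alpha$ and violation $\varepsilon$. The other is that $T-\mathrm{Id}$ is metrically subregular with constant $\kappa$. Picard iterations then converge linearly provided that
$$\kappa<\sqrt{\frac{1-\alpha}{\varepsilon\alpha}}.\tag{1}$$
The necessity of metric subregularity was studied in [11]. Our subject is the inequality (1). When it fails, is that a shortcoming of the Picard iteration, or do the two properties no longer suffice to locate a fixed point efficiently?

The answer depends on where the averaging inequality holds. If it holds at fixed points only, as in [12], then the numerator $1-\alpha$ in (1) can be replaced by $1$, and by nothing larger. If it holds at all points, a violation of order $1/\kappa$ can be tolerated, in place of $1/\kappa^2$. For $\alpha=1/2$ and $\kappa=100$, condition (1) reads $\varepsilon<0.0001$, while the two true limits are $0.0002$ and about $0.0101$. Beyond these limits the cost is exponential in the dimension. Our main result, Theorem 2.1, identifies the base of the exponential for all values of the parameters.

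The closest earlier work concerns Lipschitz mappings. Hirsch, Papadimitriou and Vavasis [8] proved exponential lower bounds for approximate fixed points in the maximum norm, with the base determined up to a constant factor. A Euclidean lower bound appears in [2]. Natarajan [13] used an error bound in the maximum norm to obtain a cost that is logarithmic in the accuracy and exponential in the dimension (see the account in [4]). Diakonikolas [4] showed that Halpern's iteration [7] with a fixed step handles mildly expansive mappings, up to a constant factor from the limit implied by [8]. Bravo, Cominetti and Lee [3] then found the optimal Halpern schemes in normed spaces. To our knowledge, neither the exact limit for arbitrary methods nor the exact base has been determined for the classes considered here.

Our methods are assembled from familiar parts. The anchored iteration of Section 2.1 is the fixed-step iteration of [4]. With restarts it is an inexact proximal point method, whose convergence under regularity assumptions is studied in [9, 10, 16]. The lower bounds follow the general approach of Nemirovski and Yudin [14]. The main new ingredients are an embedding of approximate distance functions into almost averaged mappings that loses nothing in the constants (Section 2.2), and a random distance function that hides its zeros at every scale (Section 2.3). Section 3 contains the applications.

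### 1.1 Basic definitions and notation

We work in $\mathbb R^n$ with the Euclidean norm. Balls are closed. Mappings $T:\mathbb R^n\rightrightarrows\mathbb R^n$ have nonempty values, and $\operatorname{Fix}T=\{x: x\in Tx\}$ is assumed nonempty. Fix $\alpha\in(0,1)$ and $\varepsilon,\kappa>0$. The two properties from [12] are
$$\|x^+-y^+\|^2\le(1+\varepsilon)\|x-y\|^2-\tfrac{1-\alpha}{\alpha}\|(x-x^+)-(y-y^+)\|^2\quad\forall x^+\in Tx,\ y^+\in Ty,\tag{2}$$
$$\operatorname{dist}(x,\operatorname{Fix}T)\le\kappa\|x-x^+\|\quad\forall x^+\in Tx.\tag{3}$$

**Definition 1.1 (pointwise and uniform classes).** Let $T$ satisfy (3) for all $x$. It belongs to the *pointwise class* $\mathcal P$ if (2) holds for all $x$ and all $y\in\operatorname{Fix}T$. It belongs to the *uniform class* $\mathcal U$ if (2) holds for all $x$ and $y$.

**Definition 1.2 (evaluation complexity).** A *method* is given the parameters, a point $x^0$ and a bound $D\ge\operatorname{dist}(x^0,\operatorname{Fix}T)$. It evaluates $T$ at points chosen adaptively, possibly at random, and returns a point $\hat x$. An evaluation at $x$ yields an arbitrary element of $Tx$. For a class of mappings, $Q(n,\delta)$ is the least number of evaluations with which some method achieves
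$$\operatorname{dist}(\hat x,\operatorname{Fix}T)\le\delta D$$
with probability at least $2/3$ on every instance.

It is convenient to remove $\alpha$ by setting
$$F=\frac{\mathrm{Id}-T}{\alpha},\qquad R=\mathrm{Id}-F,\qquad \ell=\frac\varepsilon\alpha,\qquad L=\sqrt{1+\ell},\qquad K=\alpha\kappa .$$
For $v\in Fx$ and $w\in Fy$, inequalities (2) and (3) become
$$\|v-w\|^2-2\langle v-w,x-y\rangle\le\ell\|x-y\|^2,\tag{4}$$
$$\operatorname{dist}(x,\operatorname{Fix}T)\le K\|v\|.\tag{5}$$
Inequality (4) is the Lipschitz inequality for $R$ with constant $L$, so members of $\mathcal U$ are single-valued. In both classes (4) gives $\|v\|\le(L+1)\operatorname{dist}(x,\operatorname{Fix}T)$, so $\operatorname{Fix}T$ is closed. We put
$$\theta_{\mathcal P}=\sqrt\ell,\qquad \theta_{\mathcal U}=\frac\ell L=L-\frac1L,$$
$$\rho_{\mathcal P}=K\theta_{\mathcal P}=\kappa\sqrt{\alpha\varepsilon},\qquad \rho_{\mathcal U}=K\theta_{\mathcal U}=\frac{\kappa\varepsilon}{\sqrt{1+\varepsilon/\alpha}} .$$
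Subscripts are dropped in statements that apply to either class.

We use two geometric facts.

* **Coverings** (Rogers [17]). There is an absolute constant $C_0$ such that, for $0<r<1$, the unit ball of $\mathbb R^m$ can be covered by at most $C_0m^{5/2}r^{-m}$ balls of radius $r$. Rogers treats $m\ge9$, and the volume bound $(3/r)^m$ covers smaller $m$.
* **Caps.** A cap of angular radius $\psi\le\pi/2$ in the unit sphere of $\mathbb R^m$ has normalized measure at most $\frac12\sin^{m-1}\psi$. Indeed, its convex hull lies in a half-ball of radius $\sin\psi$ with the same flat face, and the surface area of convex bodies is monotone.

## 2 General theory: the cost of a fixed point

**Theorem 2.1 (complexity of almost averaged, metrically subregular mappings).** *Consider either $\mathcal P$ or $\mathcal U$, with its value of $\rho$. There are positive constants $c,C,n_0$, depending only on $\alpha,\varepsilon,\kappa$, such that the following hold for $0<\delta\le1/2$.*

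(i) *If $\rho<1$, then $Q(n,\delta)\le C\log(1/\delta)$.*

(ii) *If $\rho=1$, then $(n-3)/2\le Q(n,\delta)\le Cn^6\log(1/\delta)$.*

(iii) *If $\rho>1$, $n\ge n_0$ and $\delta<1/(2\rho)$, then*
$$c\,n^{-4}\rho^n\log(1/\delta)\le Q(n,\delta)\le C\,n^6\rho^n\log(1/\delta).$$

*The upper bounds are attained by deterministic methods.*

In this notation (1) reads $\rho_{\mathcal P}^2<1-\alpha$. A Krasnoselski–Mann relaxation with parameter $\lambda$ changes $(\alpha,\varepsilon,\kappa)$ into $(\lambda\alpha,\lambda\varepsilon,\kappa/\lambda)$. It therefore reduces the violation but leaves $\rho$ unchanged. The logarithm in the lower bound of (iii) shows that the exponential cost is not confined to an initial search, and is incurred again as the accuracy increases. We have not optimized the powers of $n$.

The upper bounds are proved in Section 2.1, and the lower bounds in Sections 2.2 and 2.3.

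### 2.1 Relaxation, anchoring and covering

**Proposition 2.2 (relaxed Picard iterations).** *Let $T\in\mathcal P$ with $\rho_{\mathcal P}<1$. Put $\lambda=(1-\rho_{\mathcal P}^2)/2$ and $\mu=\lambda/K$. If $v\in Fx$ and $y$ is any fixed point nearest to $x$, then*
$$\|x-\lambda v-y\|^2\le(1-\mu^2)\|x-y\|^2 .$$

*Proof.* By (4) and (5),
$$2\langle v,x-y\rangle\ge\|v\|^2-\ell K^2\|v\|^2=2\lambda\|v\|^2 .$$
Hence $\|x-\lambda v-y\|^2\le\|x-y\|^2-\lambda^2\|v\|^2$. Apply (5) once more. ∎

**Proposition 2.3 (anchored iterations).** *Let (2) hold for all $x$ and $y$. Given $z$, put $d=\operatorname{dist}(z,\operatorname{Fix}T)$ and*
$$u^0=z,\qquad u^{j+1}=\frac{\ell z+Ru^j}{L^2}=\frac{\varepsilon z+Tu^j-(1-\alpha)u^j}{\alpha+\varepsilon}.\tag{6}$$
*Then $\|u^j-z\|\le2d$ and $\|Fu^j\|\le(\theta_{\mathcal U}+2L^{-j})d$. If (3) holds as well, then*
$$\operatorname{dist}(u^j,\operatorname{Fix}T)\le(\rho_{\mathcal U}+L^{-j-1})\,d .$$

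*Proof.* The mapping iterated in (6) is a contraction with constant $1/L$. Let $u$ be its fixed point and $v=Fu$, so that $z=u+v/\ell$. For $y\in\operatorname{Fix}T$, inequality (4) yields
$$\ell^2\|z-y\|^2=\ell\big(\ell\|u-y\|^2+2\langle v,u-y\rangle\big)+\|v\|^2\ge L^2\|v\|^2 .$$
Thus $\|v\|\le\theta_{\mathcal U}d$ and $\|z-u\|\le d/L$, whence $\|u^j-u\|\le L^{-j-1}d$. The first estimate follows from the triangle inequality. The second follows because $F$ is $(L+1)$-Lipschitz, and the third follows from (5) at $u$. ∎

*Proof of Theorem 2.1(i).* For $\mathcal P$, iterate the step of Proposition 2.2. For $\mathcal U$, choose $M$ with $\rho_{\mathcal U}+L^{-M-1}<1$, and restart (6) with $z=u^M$ after every $M$ steps. ∎

In both cases the steps are bounded by a geometric sequence, so the iterates converge R-linearly to a fixed point.

**Example 2.4 (relaxation cannot replace anchoring).** Let $J$ be the rotation of $\mathbb R^2$ through $\pi/2$, and let $T=\mathrm{Id}-J/\kappa$. By (4), $T\in\mathcal U$ as soon as $\rho_{\mathcal P}\ge1$. The relaxation $(1-\lambda)\mathrm{Id}+\lambda T$ multiplies norms by $\sqrt{1+\lambda^2/\kappa^2}$. So when $\rho_{\mathcal U}<1\le\rho_{\mathcal P}$, the restarted iteration (6) converges although every choice of relaxation parameters fails.

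The next lemma explains the role of $\theta$. It is a ratio of residual to initial distance that can be approached at a cost independent of $n$.

**Lemma 2.5 (small residuals).** *Let (2) hold in the pointwise or the uniform sense; (3) is not required. Given $z$, $r>0$ and $\eta\in(0,1]$, there is a deterministic procedure with at most $C\eta^{-2}$ evaluations, where $C$ depends only on $\ell$, with the following property. If $\operatorname{dist}(z,\operatorname{Fix}T)\le r$, then one of its evaluations yields $v\in Fx$ with $\|v\|\le(1+\eta)\theta r$.*

*Proof.* In the uniform case, run (6) until $2L^{-j}\le\eta\theta_{\mathcal U}$.

In the pointwise case put $\gamma=1-(1+\eta)^{-2}\ge3\eta/4$, and iterate $x\mapsto x-\gamma v/2$ with $v\in Fx$, starting from $z$. Let $y$ be a fixed point with $\|z-y\|\le r$. If $\|x-y\|\le r$ and $\|v\|>(1+\eta)\sqrt\ell\,r$, then (4) gives $2\langle v,x-y\rangle\ge\gamma\|v\|^2$. Consequently
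$$\|x-\tfrac\gamma2v-y\|^2\le\|x-y\|^2-\tfrac{\gamma^2}4\|v\|^2\le\|x-y\|^2-\tfrac{\gamma^2\ell}4r^2 .$$
The iteration can therefore begin with at most $4/(\gamma^2\ell)$ such steps. ∎

*Proof of the upper bounds in Theorem 2.1(ii) and (iii).* Let $\rho\ge1$, and suppose that $\operatorname{dist}(z,\operatorname{Fix}T)\le D$. Put
$$\eta=\frac1n,\qquad r=\frac{D}{\rho(1+\eta)^2}.$$
Cover the ball of radius $D$ about $z$ by at most $C_0e^2n^{5/2}\rho^n$ balls of radius $r$. Run the procedure of Lemma 2.5 from every center, and keep the evaluated point $x$ with the smallest residual $\|v\|$. Some center lies within $r$ of a fixed point, so (5) gives
$$\operatorname{dist}(x,\operatorname{Fix}T)\le K(1+\eta)\theta r=\frac D{1+\eta}.$$
Repeat with $x$ and $D/(1+\eta)$ in place of $z$ and $D$. Each round costs $O(n^{9/2}\rho^n)$ evaluations, and $O(n\log(1/\delta))$ rounds suffice. ∎

**Remark 2.6 (local hypotheses).** The methods for $\rho<1$ use (2) and (3) only near $\operatorname{Fix}T$, as in [12]. This is clear for Proposition 2.2. In Proposition 2.3, the contraction maps the ball of radius $(1+1/L)d$ about a fixed point nearest to $z$ into itself. It is thus enough to assume (2) and (3) within distance $2D$ of $\operatorname{Fix}T$.

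### 2.2 Approximate distance functions

For the lower bounds we construct a random single-valued mapping in the class, with $x^0$ and $D$ fixed. We show that every deterministic method with too few evaluations succeeds on it with probability less than $2/3$. By averaging over its random choices, the same holds for every randomized method.

Write $m=n-1$ and $x=(p,t)\in\mathbb R^m\times\mathbb R$.

**Definition 2.7 (approximate distance functions).** For $\rho\ge1$, a function $f:\mathbb R^m\to[0,\infty)$ is a *$\rho$-approximate distance function* if it is $1$-Lipschitz, its zero set $Z$ is nonempty, and $\operatorname{dist}(\cdot,Z)\le\rho f$.

Such a function automatically satisfies $f\le\operatorname{dist}(\cdot,Z)$.

**Proposition 2.8 (embedding).** *Let $\rho\ge1$, and let $f$ be a $\rho$-approximate distance function with zero set $Z$. Put $T=\mathrm{Id}-\alpha F$, with $F$ as below and $\operatorname{sgn}0=1$.*

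(i) *If $\rho=\rho_{\mathcal U}$ and $F(p,t)=\big(0,\theta_{\mathcal U}f(p)\big)$, then $T\in\mathcal U$ and $\operatorname{Fix}T=Z\times\mathbb R$.*

(ii) *If $\rho=\rho_{\mathcal P}$ and $F(p,t)=\big(0,\theta_{\mathcal P}\operatorname{sgn}(t)\sqrt{t^2+f(p)^2}\,\big)$, then $T\in\mathcal P$ and $\operatorname{Fix}T=Z\times\{0\}$.*

*Proof.* The fixed point sets are as stated. Inequality (5) follows in both cases from $K\theta=\rho\ge1$ and $\operatorname{dist}(\cdot,Z)\le\rho f$. It remains to check (4).

(i) Let $\Delta$ denote the increment between two points, and put $g=\theta_{\mathcal U}\Delta f$. Maximizing over $\Delta t$ gives
$$g^2-2g\,\Delta t-\ell(\Delta t)^2\le(1+1/\ell)g^2=\ell(\Delta f)^2\le\ell\|\Delta p\|^2 ,$$
which is (4).

(ii) For $y\in Z\times\{0\}$ we have $\langle Fx,x-y\rangle\ge0$ and $\|Fx\|^2=\ell(t^2+f(p)^2)\le\ell\|x-y\|^2$. ∎

In both cases one value of $f$ determines one value of $T$, and $\operatorname{dist}(p,Z)\le\operatorname{dist}((p,t),\operatorname{Fix}T)$. It therefore suffices to show that zeros of $f$ are hard to locate.

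*Proof of the lower bound in Theorem 2.1(ii).* Take $f(p)=\|p-y\|$ with $y$ uniform on the unit sphere, $x^0=0$ and $D=1$. Let $p^1,\dots,p^Q$ be the evaluated points and $p^{Q+1}$ the output. We may assume $Q+1\le m$.

The value $f(p)$ is determined by $p$ and $\langle p,y\rangle$. We can therefore choose orthonormal vectors $w_1,\dots,w_{Q+1}$ such that $p^i\in\operatorname{span}\{w_1,\dots,w_i\}$, with $w_i$ a function of the numbers $\langle w_j,y\rangle$, $j<i$. Given these numbers, the component of $y$ orthogonal to $w_1,\dots,w_{i-1}$ is uniform on a sphere. By induction, $(\langle w_i,y\rangle)_{i\le Q+1}$ has the law of the first $Q+1$ coordinates of $y$, and its mean squared norm is $(Q+1)/m$.

Success requires $\|p^{Q+1}-y\|\le1/2$, so this squared norm must be at least $3/4$. Markov's inequality gives $2/3\le4(Q+1)/(3m)$, that is, $Q\ge(n-3)/2$. ∎

### 2.3 Hiding the zeros at every scale

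Let $\rho>1$. We place the zeros near a randomly rotated net on the unit sphere. The slack $\rho$ in Definition 2.7 allows $f$ to be independent of the net, except in a set of directions of measure about $\rho^{-m}$. Each point of the net is then replaced by a small copy of the same construction.

Put
$$\beta=1-\frac1m,\qquad a=\frac{m+2}{m^2},\qquad b=\frac{m+5}{\rho m^2},\qquad s=m^{-4}.$$
We take $m$ large in terms of $\rho$, so that in particular
$$\rho\beta\ge1,\qquad 1\le\frac ab\le\rho\Big(1-\frac2m\Big),\qquad 6ms\le m^{-2}\le b\le1.\tag{7}$$

Cover the unit ball of $\mathbb R^m$ by balls of radius $1/m$ as in Rogers' theorem. Project radially onto the unit sphere the centers of those balls that meet the sphere. Every unit vector then makes an acute angle with sine at most $1/m$ with one of the projected points, so it lies within $(m^2-1)^{-1/2}\le(m+1)/m^2$ of that point. Let $Y$ be a maximal $m^{-2}$-separated subset of the projected points. Then every unit vector lies within $a$ of $Y$, and $|Y|\le C_0m^{5/2}m^m$.

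Define $h:\mathbb R^m\to(0,\infty)$ by
$$h(p)^2=(\|p\|-1)^2+b^2\|p\|=\Big(\|p\|-1+\frac{b^2}2\Big)^2+b^2\Big(1-\frac{b^2}4\Big).\tag{8}$$
This function is $1$-Lipschitz, and with (7) we obtain
$$3ms\le b/2\le h(p)\le\|p\|+1.\tag{9}$$
For a unit vector $y$ and $p\ne0$,
$$\|p-y\|^2=(\|p\|-1)^2+\|p\|\,\Big\|\frac p{\|p\|}-y\Big\|^2.\tag{10}$$

Fix $k\ge1$, and let $Y_1,\dots,Y_k$ be images of $Y$ under independent, uniformly random rotations. For a function $f$ define
$$(\Gamma_jf)(p)=\min\Big\{\beta h(p),\ \min_{y\in Y_j}\max\Big\{s f\Big(\frac{p-y}s\Big),\ \|p-y\|-2s\Big\}\Big\}.\tag{11}$$
Starting from $f_{k+1}=\beta\|\cdot\|$ and $Z_{k+1}=\{0\}$, set
$$f_j=\Gamma_jf_{j+1},\qquad Z_j=Y_j+sZ_{j+1}\qquad(j=k,\dots,1).$$

**Lemma 2.9 (admissibility).** *Each $f_j$ is a $\rho$-approximate distance function with zero set $Z_j$.*

*Proof.* This holds for $j=k+1$ because $\rho\beta\ge1$. Suppose it holds for $j+1$. The operations in (11) preserve nonnegativity and the Lipschitz constant. All the sets $Z_i$ lie in the ball of radius $2$ about the origin, so the zero set of $f_j$ is $Z_j$.

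We bound $\operatorname{dist}(p,Z_j)$ by $\rho$ times each term of the minimum in (11). By (10) and $a\ge b$, we have $\operatorname{dist}(p,Y_j)\le(a/b)h(p)$. Hence, by (7) and (9),
$$\operatorname{dist}(p,Z_j)\le\frac ab\,h(p)+2s\le\rho\Big(1-\frac2m\Big)h(p)+\frac{h(p)}m\le\rho\beta h(p).$$
For each $y\in Y_j$,
$$\operatorname{dist}(p,Z_j)\le s\operatorname{dist}\Big(\frac{p-y}s,Z_{j+1}\Big)\le\rho s f_{j+1}\Big(\frac{p-y}s\Big).\qquad∎$$

We now follow a point $p$ through the scales. Put $p_{[1]}=p$. If $p_{[j]}$ is defined and $\|p_{[j]}-y\|<3ms$ for some $y\in Y_j$, put $p_{[j+1]}=(p_{[j]}-y)/s$. There is at most one such $y$, by (7) and the separation of $Y$.

Say that $p$ *hits level $j$* if $p_{[j]}$ is defined and
$$\operatorname{dist}(p_{[j]},Y_j)<h(p_{[j]}).$$
This depends only on $p$ and $Y_1,\dots,Y_j$. By (9), a point that hits level $j$ hits all earlier levels.

**Lemma 2.10 (what an evaluation reveals).**

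(i) *If $p$ does not hit level $j$, then $f_1(p)=\tilde f_j(p)$, where $\tilde f_j=\Gamma_1\cdots\Gamma_{j-1}(\beta h)$ depends only on $Y_1,\dots,Y_{j-1}$.*

(ii) *If $\operatorname{dist}(p,Z_1)<s^{k-1}b/2$, then $p$ hits level $k$.*

(iii) *For each fixed $w\in\mathbb R^m$, the probability that $\operatorname{dist}(w,Y_j)<h(w)$ is at most*
$$q=C_0e^5m^{7/2}\rho^{1-m}.$$

*Proof.* (i) Every function $f$ to which some $\Gamma_i$ is applied in forming $f_1$ or $\tilde f_j$ satisfies $f(w)\le\beta(\|w\|+1)$. Hence $f(w)<\|w\|-2$ when $\|w\|\ge3m$. So in (11), each $y$ at distance at least $3ms$ from the argument contributes a term that does not involve $f$. It follows that $(\Gamma_if)(p_{[i]})$ depends on $f$ only through $f(p_{[i+1]})$, and not at all if $p_{[i+1]}$ is undefined.

This proves the claim when $p_{[j]}$ is undefined. Otherwise it suffices to show that $f_j(w)=\beta h(w)$ for $w=p_{[j]}$. This holds because, for all $y\in Y_j$,
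$$\|w-y\|-2s\ge h(w)-2s>\beta h(w).$$

(ii) Suppose that $j<k$, that $p_{[j]}$ is defined, and that $\|p_{[j]}-y-sz\|<s^{k-j}b/2$ for some $y\in Y_j$ and $z\in Z_{j+1}$. Then $\|p_{[j]}-y\|<3s$. So $p_{[j+1]}$ is defined, and $\|p_{[j+1]}-z\|<s^{k-j-1}b/2$. By induction, and since $Z_k=Y_k$, we obtain $\operatorname{dist}(p_{[k]},Y_k)<b/2\le h(p_{[k]})$.

(iii) The event is empty for $w=0$. For $w\ne0$, by (8) and (10), it says that some point of $Y_j$ is at distance less than $b$ from $w/\|w\|$. By the cap bound its probability is at most $|Y|b^{m-1}\le q$. ∎

**Proposition 2.11 (cost of hitting the last level).** *Let $m$ be so large that also $q\le1/8$. A deterministic method that evaluates $f_1$ at $Q<k/(32q)$ points returns a point hitting level $k$ with probability at most $1/4$.*

*Proof.* Let $p^1,\dots,p^Q$ be the evaluated points and $p^{Q+1}$ the output. Let $i_j$ be the first index $i$ for which $p^i$ hits level $j$, or $\infty$ if there is none. With $i_0=1$ we have $i_0\le i_1\le\dots\le i_k$. Put $N=\lfloor1/(8q)\rfloor\ge1/(16q)$. Call level $j$ *quick* if $i_j$ is finite and $i_j<i_{j-1}+N$.

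Condition on $Y_1,\dots,Y_{j-1}$, and consider an auxiliary run of the method in which evaluations are answered by $\tilde f_j$. Its points do not depend on $Y_j$. By Lemma 2.10(i), they coincide with those of the true run up to and including index $i_j$.

Suppose that level $j$ is quick. Then $i_{j-1}$ is also the index at which the auxiliary run first hits level $j-1$ (index $1$ if $j=1$). Moreover, among the at most $N$ consecutive auxiliary points starting at that index, one hits level $j$. These points, and their rescaled versions $p_{[j]}$, are fixed by the conditioning. By Lemma 2.10(iii), level $j$ is therefore quick with probability at most $Nq\le1/8$.

By Markov's inequality, the probability that at least $k/2$ levels are quick is at most $1/4$. On the other hand, if the output hits level $k$, then
$$\sum_{j=1}^k(i_j-i_{j-1})\le Q<Nk/2,$$
so more than $k/2$ levels are quick. ∎

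*Proof of the lower bound in Theorem 2.1(iii).* Let $k$ be the largest integer with $s^{k-1}>2\rho\delta$. Then $k\ge1$. For $m\ge2\rho$ we also have $1/\delta\le2\rho m^{4k}\le m^{5k}$.

Apply Proposition 2.8 to $f_1$. Take $x^0=(p^0,0)$ with $\|p^0\|=1$, and $D=\rho b$. This is admissible because $\operatorname{dist}(p^0,Z_1)\le\rho h(p^0)=\rho b$. A successful output $(\hat p,\hat t)$ satisfies
$$\operatorname{dist}(\hat p,Z_1)\le\delta\rho b<s^{k-1}b/2 ,$$
so $\hat p$ hits level $k$ by Lemma 2.10(ii). Proposition 2.11 now gives
$$Q(n,\delta)\ge\frac k{32q}\ge\frac{\rho^{m-1}\log(1/\delta)}{160\,C_0e^5m^{7/2}\log m}\ge c\,n^{-4}\rho^n\log(1/\delta).\qquad∎$$

**Remark 2.12 (derivatives do not help).** The decisive inequalities in the proof of Lemma 2.10(i) are strict, so $f_1$ and $\tilde f_j$ agree on a neighborhood of $p$. The lower bound in Theorem 2.1(iii) thus remains valid if an evaluation returns the germ of $T$ at the point, and hence all its classical or generalized derivatives.

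## 3 Applications

### 3.1 The optimal rate under the pointwise hypothesis

In high dimension, no deterministic method improves on the relaxed Picard iteration in the class $\mathcal P$. The rate has the same form as Goffin's rate for subgradient methods [6], and the proof uses a resisting oracle in the manner of [14].

**Theorem 3.1 (relaxation is optimal).** *Let $\rho_{\mathcal P}<1$ and $\mu=(1-\alpha\varepsilon\kappa^2)/(2\alpha\kappa)<1$. If $n\ge2k+1$, the smallest worst-case value of $\operatorname{dist}(\hat x,\operatorname{Fix}T)$ over $\mathcal P$ that a deterministic method can achieve with $k$ evaluations is exactly $(1-\mu^2)^{k/2}D$.*

*Proof.* Proposition 2.2 achieves this value. For the converse we maintain nested spheres
$$\Sigma_j=\{z_j+w: w\in V_j,\ \|w\|=r_j\},$$
starting from $z_0=x^0$, $V_0=\mathbb R^n$ and $r_0=D$. We may assume that no point is evaluated twice. Given the next point $x$, choose a unit vector $w\in V_j$ orthogonal to $x-z_j$, and set
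$$z_{j+1}=z_j+\mu r_jw,\qquad V_{j+1}=V_j\cap\{x-z_j,w\}^\perp,\qquad r_{j+1}=\sqrt{1-\mu^2}\,r_j .$$
Then $\Sigma_{j+1}\subset\Sigma_j$. Every $y\in\Sigma_{j+1}$ is at distance $d=(\|x-z_j\|^2+r_j^2)^{1/2}>0$ from $x$. The vector $g=x-z_{j+1}$ satisfies $\|g\|\ge\mu d$ and $\langle g,x-y\rangle=\|g\|^2$. Answer with $Fx=v=d\,g/(K\|g\|)$. Then $K\|v\|=d$, and
$$\|v\|^2-2\langle v,x-y\rangle\le(1-2\mu K)\,d^2/K^2=\ell d^2 .$$
So (4) and (5) hold at $x$, whichever $y\in\Sigma_{j+1}$ is later declared to be the only fixed point.

After $k$ evaluations $\dim V_k\ge1$, so $\Sigma_k$ contains antipodal points. Hence some $y\in\Sigma_k$ is at distance at least $r_k$ from the output. At all points not evaluated, put $Fx=(L+1)(x-y)$. This satisfies (4) at $y$ with equality. It also satisfies (5), since $\mu<1$ is equivalent to $K(L+1)>1$. The resulting mapping lies in $\mathcal P$ and has $\operatorname{Fix}T=\{y\}$. ∎

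For large $K$, deterministic methods for $\mathcal P$ thus need at least of the order of $K^2\log(1/\delta)$ evaluations in high dimension. For $\mathcal U$ with $\rho_{\mathcal U}\le1/2$, the order $K\log(1/\delta)$ suffices. To see this, increase $\varepsilon$ until $L-1/L=1/(2K)$, and restart (6) as soon as $L^{-j}\le1/4$.

### 3.2 The set of fixed points

Averaged mappings on $\mathbb R^n$ have convex fixed point sets. A topological remnant of this fact survives exactly as long as dimension-free convergence does.

**Theorem 3.2 (shape of the fixed point set).** *If $\rho<1$, the fixed point set of every mapping in the class is a retract of $\mathbb R^n$, and is therefore contractible. If $\rho\ge1$, every nonempty closed subset of $\mathbb R^{n-1}$ is homotopy equivalent to the fixed point set of some mapping in the class.*

*Proof.* The second statement is Proposition 2.8 with $f=\operatorname{dist}(\cdot,Z)$.

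Let $\rho<1$, $S=\operatorname{Fix}T\neq\mathbb R^n$ and $d=\operatorname{dist}(\cdot,S)$. It suffices to find a continuous mapping $G$ and a constant $\gamma<1$ with
$$d(Gx)\le\gamma d(x),\qquad\|Gx-x\|\le2d(x).$$
The iterates of $G$ then converge locally uniformly to a retraction onto $S$. For $\mathcal U$, take $Gz=u^M$ from Proposition 2.3 with $M$ large.

For $\mathcal P$, fix $\gamma\in(\sqrt{1-\mu^2},1)$. For each $z\notin S$, let $z'$ be obtained from $z$ by one step of Proposition 2.2. The projector onto $S$ is locally bounded and has closed graph. So $z$ has an open neighborhood $U_z$, disjoint from $S$, such that $\|z'-y\|\le\gamma d(x)$ whenever $x\in U_z$ and $y\in S$ is nearest to $x$.

Take a locally finite partition of unity $(\varphi_z)$ on $\mathbb R^n\setminus S$ subordinate to these neighborhoods. Put $Gx=\sum_z\varphi_z(x)z'$ off $S$, and $Gx=x$ on $S$. By convexity, $\|Gx-y\|\le\gamma d(x)$ for every $y\in S$ nearest to $x$. This gives both inequalities, and the second gives continuity on $S$. ∎

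The hard mappings for $\mathcal U$ in Section 2 have whole lines of fixed points. If the fixed point is known to be unique, the limit moves from $\kappa\varepsilon=L$ to $\kappa\varepsilon=L+1$. The positive part of the next result is the relaxed proximal point argument known for weak Minty problems [1, 5]. For these subclasses we locate the limit, but we do not determine the base of the exponential.

**Proposition 3.3 (unique fixed points).** *Restrict both classes to mappings with exactly one fixed point, and let $\delta\le1/2$.*

(i) *For $\mathcal U$ with $\kappa\varepsilon<L+1$, we have $Q(n,\delta)\le C\log(1/\delta)$ with $C$ independent of $n$.*

(ii) *For $\mathcal U$ with $\kappa\varepsilon\ge L+1$, and for $\mathcal P$ with $\rho_{\mathcal P}>1$, the complexity $Q(n,\delta)$ grows exponentially in $n$.*

*Proof.* (i) The hypothesis says that $K(L-1)<1$. Equivalently, $\nu=(\ell K^2-1)/2$ is less than $1/(L-1)$. Choose $\lambda>0$ with $\nu<\lambda<1/(L-1)$, and put $\gamma=\lambda-\nu$.

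Given $z$, the mapping $u\mapsto(z+\lambda Ru)/(1+\lambda)$ is a contraction. Its fixed point $u$ satisfies $z=u+\lambda v$ with $v=Fu$. If $\operatorname{Fix}T=\{y\}$, then (4) and (5) give $\langle v,z-y\rangle\ge\gamma\|v\|^2$. Hence
$$\|z-\gamma v-y\|^2\le\|z-y\|^2-\gamma^2\|v\|^2,\qquad\frac{\|z-y\|}{K+\lambda}\le\|v\|\le\frac{\|z-y\|}\gamma .$$
So the step $z\mapsto z-\gamma v$ reduces the distance to $y$ by a fixed factor less than $1$. Replacing $u$ by the $M$th iterate of the contraction, started at $z$, changes this step by at most
$$(L+1)\lambda\Big(\frac{\lambda L}{1+\lambda}\Big)^M\|z-y\| .$$
A fixed large $M$ therefore gives linear convergence.

(ii) Let $1<\omega\le\sqrt2$ and $\sigma=(\omega^2-1)/(\omega^2+1)\le1/3$. For $y$ uniform on the unit sphere of $\mathbb R^m$, put
$$h_0(p)=\sqrt{(1-\sigma)(1+\|p\|^2)},\qquad f(p)=\min\big\{\|p-y\|,\ \max\{\|p-y\|/\omega,\ h_0(p)\}\big\}.$$
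This is an $\omega$-approximate distance function with zero set $\{y\}$. If $|\langle p,y\rangle|\le\sigma\|p\|$, then $h_0(p)\le\|p-y\|\le\omega h_0(p)$. In that case $f(p)=h_0(p)$ and $\|p-y\|>1/2$.

Take $x^0=0$ and $D=1$, and compare a method with its run on $h_0$. It can succeed only if one of the $Q+1$ points of that run violates $|\langle p,y\rangle|\le\sigma\|p\|$. By the cap bound, this has probability at most $(Q+1)(1-\sigma^2)^{(m-1)/2}$.

It remains to embed $f$. For $\mathcal P$, use Proposition 2.8(ii) with $\omega=\min\{\rho_{\mathcal P},\sqrt2\}$. For $\mathcal U$, take $\omega^2=1+1/L$ and
$$R(p,t)=(p,g),\qquad g=\sqrt{L^2t^2+\ell f(p)^2}.$$
Then $R$ is $L$-Lipschitz, and its only fixed point is $(y,0)$. Since $g\ge L|t|$,
$$(g-|t|)^2-(L-1)^2t^2=(g-L|t|)\big(g+(L-2)|t|\big)\ge\Big(1-\frac1L\Big)(g^2-L^2t^2)=(L-1)^2\omega^2f(p)^2 .$$
Thus $\|Fx\|\ge(L-1)\|x-(y,0)\|$, which gives (5) because $K(L-1)\ge1$. ∎

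### 3.3 Approximate fixed points without an error bound

Finally we drop metric subregularity and ask only for a small residual. Let $L>1$. A method is given $x^0$ and may evaluate an $L$-Lipschitz mapping $R:\mathbb R^n\to\mathbb R^n$ that has a fixed point within distance $D$ of $x^0$. Let $Q_{\rm res}(n)$ be the least number of evaluations that yields $\|\hat x-R\hat x\|\le\tau$ with probability at least $2/3$ on every instance.

**Corollary 3.4 (exact exponential cost of approximate fixed points).** *Put $\omega=(L-1/L)D/\tau$. If $\omega<1$, then $Q_{\rm res}(n)$ is bounded in $n$. If $\omega\ge1$, then*
$$\lim_{n\to\infty}\big(1+Q_{\rm res}(n)\big)^{1/n}=\omega .$$

*Proof.* The first statement is Lemma 2.5. Let $\omega\ge1$. Cover the ball of radius $D$ about $x^0$ by balls of radius $D/(\omega(1+1/n))$, and apply Lemma 2.5 with $\eta=1/n$ at every center. This finds a residual of at most $\tau$ with $O(n^{9/2}\omega^n)$ evaluations, and it settles the case $\omega=1$.

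For $\omega>1$, fix $\rho\in(1,\omega)$ and take the construction of Section 2.3 with $k=1$. Use the mapping $F$ of Proposition 2.8(i) and the starting point $(p^0,0)$ used there. By scaling we may assume that $D=\rho b$. By (8), the residual at a point that does not hit level $1$ is
$$\theta_{\mathcal U}\beta h(p)\ge\theta_{\mathcal U}\beta b\sqrt{1-b^2/4}=\frac\omega\rho\,\beta\sqrt{1-b^2/4}\;\tau .$$
This exceeds $\tau$ for large $m$. Proposition 2.11 then gives $Q_{\rm res}(n)\ge1/(32q)$, whose $n$th root tends to $\rho$. Let $\rho\uparrow\omega$. ∎

The quantity $(L-1/L)D$ is also the formal limit, for $L>1$, of the optimal residual bound that Park and Ryu [15] obtained for contractions. Corollary 3.4 shows that no method can guarantee a smaller residual at a cost subexponential in the dimension.
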